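# Tile composition and the stable set polytope of fork-free graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *fork* is a claw with one edge subdivided. We introduce the *tile composition*, which inserts claw-free graphs of stability number at most three into the complement of a diamond-free graph. We prove that every prime fork-free graph either is claw-free or is obtained in this way. Together with a restricted form of substitution, this gives an exact characterization of fork-free graphs.

We then derive a linear description of the stable set polytope of any fork-free graph from the polytopes of claw-free graphs and of complements of diamond-free graphs, both taken as given. We show that the facets of the latter encode the vertices of arbitrary rational polytopes. On the other hand, a prime fork-free graph containing a connected claw-free induced subgraph of stability number at least four is itself claw-free. Finally, a maximum weight stable set of an $n$-node fork-free graph can be found with $n^{\omega+o(1)}$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication.

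*Key words:* stable set polytope, fork-free graphs, claw-free graphs, graph composition.

## 1. Introduction

Let $G=(V,E)$ be a graph with nonnegative node weights. The *stable set problem* asks for a heaviest set of nodes no two of which are adjacent. It amounts to optimizing over the *stable set polytope* $STAB(G)$, the convex hull of the incidence vectors of such sets.

For line graphs, $STAB(G)$ is Edmonds' matching polytope [11], and much work has gone into finding how far his description extends. Eisenbrand, Oriolo, Stauffer and Ventura [12] described the polytope of quasi-line graphs. Galluccio, Gentile and Ventura [14] studied the *gear composition*, which replaces an edge by a fixed claw-free graph. They derived the polytope of the composed graph from those of smaller graphs, and called $\mathcal G$-*perfect* the graphs described by the resulting family of inequalities. Using the structure theory of Chudnovsky and Seymour [7], they later described the polytope of claw-free graphs with stability number at least four and no 1-join [15]. For stability number three, see Pêcher and Wagler [20].

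The next class in this direction is that of *fork-free* graphs. Here the stable set problem is still polynomial, by results of Alekseev [1] in the unweighted case and of Lozin and Milanič [17] in general. The latter rests on a local property: in a prime fork-free graph, every prime induced subgraph of the non-neighbourhood of a node is claw-free (see also [10]). Global structure theorems are known when a second graph is excluded, such as the complement of the fork [5] or the 4-cycle [6]. On the polyhedral side, Cao and Wang [4] characterized the $t$-perfect fork-free graphs. To our knowledge, no structure theorem for the whole class has been published.

Here we prove such a theorem and, following the approach of [14], translate it into a composition of polyhedra. The new operation starts from the complement of a diamond-free graph and replaces some nodes and some stable triples by claw-free graphs called *tiles*. The gear is one example of a tile. Our main result is that **every prime fork-free graph containing a claw is obtained by this operation**.

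The resulting linear description is a reduction: it takes as given the polytopes of claw-free graphs, including those of stability number three, and of complements of diamond-free graphs. It is not a list of coefficient patterns. Indeed, we show that prime fork-free graphs already have facets with arbitrarily prescribed ratios between coefficients.

Section 2 defines the tile composition and its inequalities. Section 3 proves the decomposition theorem, without using the structure theory of claw-free graphs. Section 4 treats arbitrary fork-free graphs and gives the consequences for $\mathcal G$-perfection, extended formulations and optimization.

All graphs are finite and simple, and "contains" refers to induced subgraphs. A node is *complete* (*anticomplete*) to a set not containing it if it is adjacent to all (none) of its nodes. A *triad* is a stable set of size three, and $\alpha(G)$ is the stability number. A *claw* consists of a triad and a node complete to it. A *fork* is obtained from a claw by subdividing one edge once. A *diamond* is $K_4$ minus an edge.

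A set $X\subseteq V$ is a *module* if every node outside $X$ is complete or anticomplete to $X$. A graph is *prime* if it has at least four nodes and no module $X$ with $1<|X|<|V|$. A prime graph and its complement are connected. To *substitute* $G_2$ for a node $v$ of $G_1$ is to replace $v$ by a copy of $G_2$ whose nodes are all joined to the neighbours of $v$.

We write $y(S)=\sum_{v\in S}y_v$ and
$$Q(G)=\{y\in\mathbb R^V_+ : y(S)\le 1 \text{ for every stable set } S\}.$$
A stable set is *tight* for $y$ if $y(S)=1$. We use the following standard facts on anti-blocking polyhedra [13].

- $STAB(G)$ is described by nonnegativity and the inequalities $y^Tx\le1$, where $y$ ranges over the vertices of $Q(G)$.
- A nonzero vertex of $Q(G)$ defines a facet for the subgraph induced by its support.
- The inequality $y^Tx\le 1$ defines a facet of $STAB(G)$ if and only if $y$ is a vertex of $Q(G)$ and every node lies in a tight stable set.

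## 2. Tiled graphs and tiled inequalities

We use the exclusion of the fork in the following form, which restates the definition.

**Observation 1.** *A graph is fork-free if and only if, for every triad $T$, each node complete to $T$ is adjacent to each node having exactly one neighbour in $T$.*

**Definition 2.1.** A *frame* is a graph in which any two distinct maximal stable sets share at most one node. A *site* of a frame is either a triad that is a maximal stable set, or a single node that lies in no triad.

Frames are exactly the complements of diamond-free graphs.

**Definition 2.2.** A *tile* is a claw-free graph $B$ together with one or three nonempty cliques, called *ports*. If there are three ports, they partition the nodes of $B$. If there is one port, it meets every triad of $B$, and the nodes outside it are called *inner*.

In both cases each port meets each triad in exactly one node, and so $\alpha(B)\le3$. Tiles with three ports are the three-cliqued claw-free graphs of [7]. In the notation of [14], the gear is a tile with ports $\{a,d_1\}$, $\{b_1,c,h_1\}$ and $\{b_2,d_2,h_2\}$.

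**Definition 2.3.** Let $F$ be a frame and let $\sigma_1,\dots,\sigma_r$, $r\ge0$, be distinct sites of $F$, called *chosen*. The *tile composition* builds a graph $G$ as follows.

1. Replace each node $v$ of $F$ by a nonempty clique $A_v$. We require $A_v=\{v\}$ unless $v$ belongs to a chosen site and to no triad other than that site.
2. If $u\ne v$ lie in no common chosen site, put all edges between $A_u$ and $A_v$ when $uv$ is an edge of $F$, and none otherwise.
3. For each $j$, place a tile $B_j$ whose ports are the cliques $A_v$, $v\in\sigma_j$. Its inner nodes, if any, are new and are adjacent to all nodes outside $B_j$.

We call $G$ the *tiled graph* generated by $F$ and $B_1,\dots,B_r$. We denote by $F^\circ$ the frame obtained from $F$ by turning each chosen triad into a triangle.

Two tiles of $G$ share at most one node. If $A_v$ is a port of $B_j$ with $|A_v|>1$, then every node outside $B_j$ is complete or anticomplete to $A_v$.

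**Lemma 2.4.** *A set is stable in a tiled graph $G$ if and only if it is a stable set of a tile, or it consists of one node from each $A_v$, $v\in R$, for a stable set $R$ of $F^\circ$.*

*Proof.* Sets of both kinds are stable. Let $S$ be stable and contained in no tile. Then $S$ has no inner node and meets each $A_v$ at most once. The set $R=\{v:S\cap A_v\neq\emptyset\}$ is stable in $F$. If $R$ had two nodes in a chosen triad, it would be contained in that triad, because $F$ is a frame. Then $S$ would lie in a tile. Hence $R$ is stable in $F^\circ$. ∎

**Proposition 2.5.** *Every tiled graph is fork-free.*

*Proof.* Let $p$ be complete to a triad $T=\{a,c,d\}$, and let $a'$ have $a$ as its only neighbour in $T$. Then $T'=\{a',c,d\}$ is a triad. We must show that $p$ is adjacent to $a'$.

Suppose that no tile contains both $c$ and $d$. By Lemma 2.4 and the first rule of Definition 2.3, $T$ and $T'$ are triads of $F^\circ$ whose nodes have not been enlarged. They lie in the unique maximal stable set of $F^\circ$ containing $c$ and $d$. Thus $a$ and $a'$ are nonadjacent, a contradiction.

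So $c$ and $d$ lie in a tile $B$, and by Lemma 2.4 so do $T$ and $T'$. Since $B$ is claw-free, $p$ is outside $B$. Each port meets both triads exactly once, so $a$ and $a'$ belong to the same port or are both inner. Hence they have the same neighbours outside $B$. ∎

We now associate inequalities with the composition. The *core* $B_j^+$ is obtained from $B_j$ by adding a clique of new nodes $m_v$, $v\in\sigma_j$, where $m_v$ is adjacent to all nodes of $B_j$ except those of $A_v$. The node $m_v$ lies in no triad and is complete to no triad. Therefore $B_j^+$ is claw-free and $\alpha(B_j^+)\le3$.

**Definition 2.6.** A tuple $(t,z^1,\dots,z^r)$ with $t\in Q(F^\circ)$ and $z^j\in Q(B_j^+)$ is *compatible* if, for all $j$ and all $v\in\sigma_j$,
$$z^j_{m_v}=1-t_v,\qquad\text{and}\qquad z^j_v=t_v\ \text{ whenever } A_v=\{v\}. \tag{1}$$
Let $y$ agree with $z^j$ on each $B_j$, and with $t$ on the nodes in no tile. By (1), $y$ is well defined. We call $y^Tx\le1$ the *tiled inequality* of the tuple. It is *basic* if the tuple is a vertex of the polytope of compatible tuples.

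**Theorem 2.7.** *The stable set polytope of a tiled graph $G$ is described by the nonnegativity inequalities and the basic tiled inequalities. In each basic tiled inequality, $z^j$ is a convex combination of at most $|\sigma_j|+1\le4$ vertices of $Q(B_j^+)$.*

*Proof.* Consider a compatible tuple and its vector $y$. If $v\in\sigma_j$ and $a\in A_v$, then $\{a,m_v\}$ is stable in $B_j^+$, and so $y_a\le t_v$. Lemma 2.4 now gives $y\in Q(G)$.

Conversely, let $y\in Q(G)$ and put $t_v=\max\{y_a:a\in A_v\}$. Then $t\in Q(F^\circ)$ by Lemma 2.4. Define $z^j$ as the restriction of $y$ to $B_j$, extended by $z^j_{m_v}=1-t_v$. A stable set of $B_j^+$ containing $m_v$ has at most one other node, and that node lies in $A_v$. Hence $z^j\in Q(B_j^+)$ and the tuple is compatible.

Thus $Q(G)$ is a linear image of the polytope of compatible tuples. Every vertex of $Q(G)$ is the image of a vertex, which proves the first statement.

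Now take a vertex tuple, and let $\Phi$ be the smallest face of $Q(B_j^+)$ containing $z^j$. Suppose that $\dim\Phi>|\sigma_j|$. Then some nonzero direction parallel to $\Phi$ vanishes on all nodes $m_v$. It also vanishes on every singleton port $\{v\}$, because $z_v+z_{m_v}=1$ holds throughout $\Phi$. Moving $z^j$ slightly either way along this direction preserves compatibility, a contradiction. So $\dim\Phi\le|\sigma_j|$, and Carathéodory's theorem completes the proof. ∎

**Example 2.1.** Take three disjoint 5-cycles, and join one node $v_i$ of each into a triangle. The complement $F$ of this graph is a frame with site $\{v_1,v_2,v_3\}$. Let $B$ consist of a triangle $e_1e_2e_3$ and three pendant edges $e_ih_i$, with ports $A_{v_i}=\{e_i,h_i\}$. The tiled graph $G$ has 18 nodes and contains a claw.

Put $t\equiv\frac12$, and give weight $\frac14$ to each $h_i$ and $\frac12$ to the other nodes of $B^+$. After scaling, the tiled inequality is
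$$x(\{h_1,h_2,h_3\})+2x(V\setminus\{h_1,h_2,h_3\})\le4 .$$
It defines a facet. Indeed, the 15 stable pairs coming from the 5-cycles, with $e_i$ in place of $v_i$, and the three triads $\{e_i,h_j,h_k\}$ are tight and linearly independent. □

## 3. Tile decomposition of prime fork-free graphs

The following theorem is our main result.

**Theorem 3.1.** *Let $G$ be a prime fork-free graph on $n$ nodes that contains a claw. Then:*

- *$G$ is a tiled graph, whose frame and tiles are induced subgraphs of $G$;*
- *$STAB(G)$ is described by the nonnegativity inequalities and the basic tiled inequalities;*
- *$G$ has at most $n^3$ maximal stable sets.*

The proof has three steps.

1. A maximal stable set with at least four nodes shares at most one node with any other maximal stable set (Subsection 3.1).
2. The maximal triads that share two nodes with another triad can be grouped into tiles (Subsection 3.2).
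3. Shrinking each tile to a site leaves a frame (Subsection 3.3).

### 3.1. Maximal stable sets with at least four nodes

Let $S$ be a maximal stable set with $|S|\ge4$. We call $S$ *light* if every node outside $S$ has at most two neighbours in $S$. We call it *heavy* if every node outside $S$ has at least $|S|-1$ neighbours in $S$. The same two behaviours appear in Alekseev's description of connected bipartite fork-free graphs [1].

**Lemma 3.2.** *In a prime fork-free graph $G$, every maximal stable set $S$ with $|S|\ge4$ is light or heavy.*

*Proof.* For $p\notin S$, the *trace* $S_p$ is the set of neighbours of $p$ in $S$. It is nonempty by maximality.

**Claim 1.** *Let $p,q\notin S$ and $|S_p\setminus S_q|\ge2$. Then $p$ and $q$ are adjacent if and only if their traces meet, and in that case $S_q\subseteq S_p$.*

Take distinct $s_1,s_2\in S_p\setminus S_q$. If $s\in S_p\cap S_q$, then Observation 1, applied to $\{s_1,s_2,s\}$, shows that $p$ and $q$ are adjacent. If $p$ and $q$ are adjacent, then Observation 1, applied to $\{s_1,s_2,q\}$, shows that $p$ is adjacent to every node of $S_q$. *(End of Claim 1)*

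A pair $\{s,s'\}\subseteq S$ is a *link* if there are adjacent nodes with traces $\{s\}$ and $\{s'\}$. By Claim 1, adjacent nodes with disjoint traces always have singleton traces, and so determine a link.

Let $\mathcal H$ consist of the links and of the traces of size at least two. Two sets *overlap* if they meet and neither contains the other.

**Claim 2.** *If $P,P'\in\mathcal H$ overlap, then $|P\setminus P'|=|P'\setminus P|=1$.*

For two traces this follows from Claim 1, and for two pairs it is trivial. It remains to exclude that a trace $S_p$ of size at least three contains exactly one node $s$ of a link $\{s,s'\}$.

Let $q,q'$ be adjacent nodes with traces $\{s\},\{s'\}$. By Claim 1, $p$ is adjacent to $q$ and not to $q'$. Then $q$ and two nodes of $S_p\setminus\{s\}$ form a triad to which $p$ is complete and in which $q'$ has exactly one neighbour. This contradicts Observation 1. *(End of Claim 2)*

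**Claim 3.** *Every $T\subseteq S$ with $2\le|T|<|S|$ overlaps a member of $\mathcal H$.*

Suppose not, and define
$$V_T=T\cup\{q\notin S:S_q\subseteq T\},\qquad Z=\{p\notin S:S_p\supsetneq T\}.$$
A node outside $V_T\cup Z$ either lies in $S\setminus T$ or has a trace disjoint from $T$. It is anticomplete to $V_T$, since otherwise a link would overlap $T$.

Let $X$ be the component of the complement of $G[V_T]$ that contains $T$. Every node of $V_T\setminus X$ is complete to $X$. We show that the same holds for each $p\in Z$.

Choose $s\in S_p\setminus T$, and let $Y$ be the set of non-neighbours of $p$ in $V_T$. By Claim 1, every node of $Y$ has trace exactly $T$. So each node of $T$ is complete to $Y\cup\{p\}$.

Suppose that $u\in V_T$ is complete to $Y\cup\{p\}$, and that $u'\in V_T\setminus\{u\}$ is nonadjacent to $u$. Then $u'\notin Y$, so $p$ is complete to the triad $\{s,u,u'\}$. A node of $Y$ is adjacent to $u$ and to neither $s$ nor $p$. By Observation 1 it is adjacent to $u'$. Hence $u'$ is also complete to $Y\cup\{p\}$.

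This property therefore spreads from $T$ to all of $X$, and $p$ is complete to $X$. So $X$ is a module that contains $T$ and misses $S\setminus T$, contradicting primality. *(End of Claim 3)*

Join two members of $\mathcal H$ when they overlap, and let $\mathcal C$ be a component of the resulting graph. Let $U$ be the union and $I$ the intersection of the members of $\mathcal C$.

By a standard argument on overlap components, no $P\in\mathcal H$ overlaps $U$ or $I$. This is clear for $P\in\mathcal C$, so let $P\notin\mathcal C$. If $P\not\subseteq U$, then each member of $\mathcal C$ is contained in $P$ or disjoint from it. By connectivity the same alternative holds for all members, and so for $U$. If $P$ meets $I$ without containing it, then $P$ meets every member and contains none. It is then contained in every member, and so in $I$.

Claim 3 now gives
$$U=S,\qquad\text{and}\qquad |I|\le1\ \text{ or }\ I=S. \tag{2}$$

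**Claim 4.** *Every trace has size at most two or at least $|S|-1$.*

Let $\mathcal C$ be the component of a trace of size $k\ge3$. By Claim 2, all its members have size $k$. Two distinct members that overlap a common member must meet, since $k\ge3$, and hence they overlap. Thus any two members differ in exactly one element.

Such a family has a common subset of size $k-1$ or lies in a set of size $k+1$. Indeed, let $J\cup\{a\}$ and $J\cup\{b\}$ be distinct members. A member not containing $J$ has the form $(J\setminus\{i\})\cup\{a,b\}$. If one exists, then every member containing $J$ is one of the first two.

In the first case $|I|\ge2$, so $k=|S|$ by (2). In the second case (2) gives $k\ge|S|-1$. *(End of Claim 4)*

Suppose finally that $S$ is neither light nor heavy. By Claim 4, the nodes outside $S$ split into a nonempty set $L$ with traces of size at most two and a nonempty set $D$ with traces of size at least $|S|-1\ge3$.

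If $\mathcal H$ contains a pair, then by (2) its component is the edge set of a connected graph on $S$. By Claim 2, the trace of a node of $D$ overlaps none of these pairs, so it equals $S$. By Claim 1, every node of $D$ is then complete to $S\cup L$. The complement of $G$ is disconnected, a contradiction.

If $\mathcal H$ contains no pair, then some node has a trace $\{s\}$. Let $X$ consist of $s$ and all nodes with trace $\{s\}$. By Claim 1, a node of $D$ adjacent to $s$ is complete to $X$. Since there are no links, every other node outside $X$ is anticomplete to $X$. So $X$ is a module with $1<|X|<|V|$, again a contradiction. ∎

**Theorem 3.3.** *If a prime fork-free graph contains a claw, then all its maximal stable sets with at least four nodes are heavy.*

*Proof.* Otherwise, by Lemma 3.2, there is a light maximal stable set $S$ with $|S|\ge4$.

We first show that no maximal stable set $S'$ with $|S'|\ge4$ is heavy. If one is, then $S'\neq S$, and each node of $S\setminus S'$ has at least $|S'|-1$ neighbours in $S'$. Hence $|S\cap S'|\le1$. If the two sets are disjoint, counting the edges between them gives $4(|S'|-1)\le2|S'|$, which is false. If they share one node, then each node of $S'\setminus S$ is complete to $S\setminus S'$ and has at least three neighbours in $S$. This is also impossible. By Lemma 3.2, all maximal stable sets with at least four nodes are therefore light.

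Let $p$ be the centre of a claw. Among the triads to which $p$ is complete, choose $T$ with $|T\cap S|$ maximum. No light set contains $T$, so $T$ is a maximal stable set. Hence each node of $S\setminus T$ has a neighbour in $T\setminus S$.

Each node of $T\setminus S$ has at most two neighbours in $S$, and $|S\setminus T|>|T\setminus S|$. So some $s\in S\setminus T$ has exactly one neighbour $a$ in $T$. By Observation 1, $s$ is adjacent to $p$. The triad $(T\setminus\{a\})\cup\{s\}$ contradicts the choice of $T$. ∎

A node outside a heavy set has a neighbour in every pair of nodes of that set. This gives the form of the theorem that we use below.

**Observation 2.** *In a prime fork-free graph containing a claw, two nodes of a stable set of size four lie together in exactly one maximal stable set.*

### 3.2. Maximal stable sets with three nodes

In the rest of this section $G$ is as in Theorem 3.1. Two triads $\{a,c,d\}$ and $\{a',c,d\}$ are *close* if $a$ and $a'$ are adjacent. Observation 1 gives the following.

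**Observation 3.** *If $\{a,c,d\}$ and $\{a',c,d\}$ are close, then every common neighbour of $c$ and $d$ is adjacent to both or neither of $a,a'$.*

A *class* is a component, with at least two members, of the closeness relation on triads. When $\{a,c,d\}$ and $\{a',c,d\}$ are close members of a class, we call $a$ and $a'$ *mobile* in that class. Passing between close triads is the token-sliding move, studied for fork-free graphs in [3].

By Observation 2, the members of a class $\mathcal T$ are maximal stable sets. Consequently,
$$\text{every triad sharing two nodes with a member of }\mathcal T\text{ belongs to }\mathcal T. \tag{3}$$

**Lemma 3.4.** *A node that is mobile in a class $\mathcal T$ lies in no triad outside $\mathcal T$.*

*Proof.* Let $\{a,c,d\}$ and $\{a',c,d\}$ be close members of $\mathcal T$, and suppose that $\{a,p,q\}$ is a triad outside $\mathcal T$.

By (3), no member of $\mathcal T$ contains $\{a,p\}$, so $p\notin\{c,d\}$. Also $p$ is adjacent to $c$, since otherwise (3) would put $\{a,c,p\}$ in $\mathcal T$. Likewise $p$ is adjacent to $d$. By Observation 3, $p$ is nonadjacent to $a'$. The same holds for $q$, so $\{a',p,q\}$ is a triad close to $\{a,p,q\}$. In particular it is outside $\mathcal T$, and the roles of $a$ and $a'$ are symmetric.

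Since $\{a,a'\}$ is not a module, some other node $w$ is adjacent to exactly one of them, say $a'$. Then $w\notin\{c,d,p,q\}$. By Observation 3, $w$ has a non-neighbour in $\{c,d\}$ and one in $\{p,q\}$, say $c$ and $p$. Consecutive triads in the sequence
$$\{a,c,d\},\quad\{a,c,w\},\quad\{a,w,p\},\quad\{a,p,q\}$$
share two nodes. By (3), the last one belongs to $\mathcal T$, a contradiction. ∎

**Lemma 3.5.** *Let $U$ be the union of the triads of a class $\mathcal T$. Then $G[U]$ has ports that make it a tile with the following properties.*

1. *The triads of $G[U]$ are exactly the members of $\mathcal T$.*
2. *For each node outside $U$, its set of non-neighbours in $U$ is empty or a port.*
3. *A node of $U$ lies in a triad outside $\mathcal T$ only if there are three ports and the node forms one of them.*

*Proof.* A node of $U$ that is not mobile in $\mathcal T$ belongs to every member of $\mathcal T$. There are at most two such nodes. Hence every triad in $U$ contains a mobile node, and Lemma 3.4 gives property 1.

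By Observation 3, a node complete to one member of $\mathcal T$ is complete to all of them. It is therefore outside $U$ and complete to $U$. Thus $G[U]$ is claw-free, and $U\ne V$ because $G$ contains a claw.

Call $A\subseteq U$ a *transversal* if it meets each member of $\mathcal T$ exactly once. By (3), a node outside $U$ has at most one non-neighbour in each member. If it is not complete to $U$, it has exactly one in each, and its non-neighbours in $U$ form a transversal. Since $U$ is not a module, a transversal exists.

For close members $\{a,c,d\}$ and $\{a',c,d\}$, a transversal contains both or neither of $a,a'$. It is therefore determined by its intersection with any one member. Hence distinct transversals are disjoint. If there are two, the rest of $U$ is a third. So either there is exactly one transversal, or there are exactly three and they partition $U$.

We next show that every transversal $A$ is a clique. Suppose that $a^*\in A$ is nonadjacent to another node of $A$. Walk through close triads from a member containing that node to a member containing $a^*$. We claim that the node of $A$ in the current triad always remains distinct from and nonadjacent to $a^*$.

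This node changes only in a step from $\{a,c,d\}$ to $\{a',c,d\}$ with $a,a'\in A$. Here $a^*$ is adjacent to $c$ and $d$, since otherwise a triad in $U$ would meet $A$ twice. By Observation 3, $a^*$ is nonadjacent to $a'$. Moreover $a^*\ne a'$, because $a'$ is adjacent to $a$. This proves the claim, which is contradicted at the end of the walk.

Taking the transversals as ports, we obtain a tile with property 2.

A port with at least two nodes consists of mobile nodes, since a node lying in every member of $\mathcal T$ is alone in its transversal. An inner node is complete to $V\setminus U$, so all its triads lie in $U$. By Lemma 3.4 and property 1, only a singleton port can meet a triad outside $\mathcal T$.

Finally, suppose that the only port is a singleton $\{a\}$. Then $a$ lies in every member of $\mathcal T$ and is anticomplete to $U\setminus\{a\}$. All nodes outside $U$ are complete to $U\setminus\{a\}$. This set is then a module with at least two nodes, a contradiction. Property 3 follows. ∎

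### 3.3. The frame and the stable set polytope

*Proof of Theorem 3.1.* Let $\mathcal T_1,\dots,\mathcal T_r$ be the classes, and let $B_j=G[U_j]$ be their tiles. Choose $T_j\in\mathcal T_j$. If $B_j$ has three ports, put $\sigma_j=T_j$. Otherwise let $\sigma_j$ consist of the node of $T_j$ in the port. Let $F$ be obtained from $G$ by deleting all the sets $U_j\setminus\sigma_j$.

A singleton port of $B_j$ is contained in $\sigma_j$. By property 3 of Lemma 3.5, no node of $U_j\setminus\sigma_j$ lies in another tile. Hence the nodes of $F$ in $U_j$ are exactly those of $\sigma_j$.

At most one member of each class survives in $F$, so $F$ has no close triads. Suppose that distinct maximal stable sets $R,R'$ of $F$ share two nodes $c,d$. A node $a\in R\setminus R'$ has a neighbour $a'\in R'$, and then $\{a,c,d\}$ and $\{a',c,d\}$ are close. So $F$ is a frame.

Each $\sigma_j$ is a site of $F$. If it is a triad, it is a maximal stable set. If it is a single node, then all triads of $G$ containing it belong to $\mathcal T_j$, and none of them survives.

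For $v\in\sigma_j$, let $A_v$ be the port of $B_j$ containing $v$. For the other nodes of $F$, put $A_v=\{v\}$. By property 3, this is well defined and satisfies the first rule of Definition 2.3. By property 2, inner nodes satisfy the third rule.

For the second rule, let $u\neq v$ lie in no common chosen site. If $|A_v|>1$ and $v\in\sigma_j$, then $A_u$ is disjoint from $U_j$. By property 2, each node of $A_u$ is then complete or anticomplete to $A_v$. The same is trivially true if $|A_v|=1$, and it also holds with $u$ and $v$ exchanged. So the edges between $A_u$ and $A_v$ are all present or all absent, according to the adjacency of $u$ and $v$.

Thus $G$ is the tiled graph generated by $F$ and $B_1,\dots,B_r$, and Theorem 2.7 describes $STAB(G)$.

By Observation 2, a maximal stable set either has at most three nodes or is determined by any two of its nodes. Their number is therefore at most $n+\binom n2+\binom n3\le n^3$. ∎

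## 4. Fork-free graphs and $\mathcal G$-perfection

We now drop the assumption of primality. The substitution of $G_2$ for a node $v$ of $G_1$ is *admissible* if $G_2$ is complete or $v$ is not an end of an induced four-node path of $G_1$.

**Theorem 4.1.** *A graph is fork-free if and only if it can be built by admissible substitutions from claw-free graphs and tiled graphs.*

*Proof.* The only module of the fork with between two and four nodes is the pair of leaves adjacent to its node of degree three. Identifying these leaves gives a four-node path with the identified node as an end. Hence a substitution of one fork-free graph into another is fork-free exactly when it is admissible. With Proposition 2.5, this proves sufficiency.

Conversely, let $G$ be fork-free and contain a claw. If $G$ is prime, it is tiled by Theorem 3.1. Otherwise it is a substitution of two smaller induced subgraphs. This substitution is admissible, and induction applies. ∎

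The building blocks in this proof are induced subgraphs of $G$, and those containing a claw are prime.

Chvátal [8] proved the following. Suppose that $STAB(G_i)$, $i=1,2$, is described by nonnegativity and the inequalities $y^Tx\le1$ with $y\in Y_i\subseteq Q(G_i)$. Then the polytope of the graph obtained by substituting $G_2$ for $v$ is described by nonnegativity and
$$\sum_{u\in V_{G_1}\setminus\{v\}}y^1_ux_u+y^1_v\sum_{u\in V_{G_2}}y^2_ux_u\le1,\qquad y^1\in Y_1,\ y^2\in Y_2. \tag{4}$$
Together with Theorems 2.7 and 4.1, this gives the description for the whole class.

**Corollary 4.2.** *The stable set polytope of a fork-free graph is described by nonnegativity and the inequalities obtained, through repeated use of (4), from:*

- *the facet defining inequalities $y^Tx\le 1$ of its claw-free building blocks;*
- *the basic tiled inequalities of its other building blocks.*

The inequalities that govern claw-free graphs of large stability number need no new extension in prime fork-free graphs, for the following reason.

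**Corollary 4.3.** *Let $G$ be a prime fork-free graph containing a connected claw-free induced subgraph of stability number at least four. Then $G$ is claw-free. If moreover $G$ is not quasi-line and has no 1-join, then $G$ is $\mathcal G$-perfect: $STAB(G)$ is described by nonnegativity and sequential liftings of rank, 5-wheel and multiple geared inequalities, as defined in [14, 15].*

*Proof.* The subgraph contains a stable set of size four and a node with one or two neighbours in it. A maximal stable set of $G$ containing these four nodes is not heavy. By Theorem 3.3, $G$ is claw-free. The second statement is the theorem of [15], which gives this description for connected claw-free graphs with $\alpha\ge4$ that are not quasi-line and have no 1-join. ∎

Let $xc(G)$ be the least number of inequalities in a linear system whose solution set projects onto $STAB(G)$.

**Corollary 4.4.** *Let $G$ be a fork-free graph on $n$ nodes, and let $G_1,\dots,G_s$ be its claw-free building blocks. Then $xc(G)\ge xc(G_i)$ for every $i$, and*
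$$xc(G)\le\sum_{i=1}^s xc(G_i)+O(n^3).$$

*Proof.* Each $STAB(G_i)$ is a face of $STAB(G)$, which gives the lower bound.

If $H_2$ is substituted for a node of $H_1$, the new polytope consists of the pairs $(x,x')$ such that $(x,\lambda)\in STAB(H_1)$ and $x'\in\lambda\,STAB(H_2)$ for some $\lambda$. So $xc$ is subadditive under substitution.

For a block on $p$ nodes that contains a claw, use the system
$$0\le x\le\sum_S\lambda_Sx^S,\qquad \lambda\ge0,\qquad\sum_S\lambda_S=1,$$
where $x^S$ ranges over the incidence vectors of its maximal stable sets. By Theorem 3.1 it has $O(p^3)$ inequalities. The orders of all blocks add up to at most $2n$. ∎

The reduction of Lozin and Milanič [17] solves claw-free problems separately in the non-neighbourhood of every node. Theorem 3.3 avoids this repetition.

**Corollary 4.5.** *A maximum weight stable set of a fork-free graph on $n$ nodes can be found with $n^{\omega+o(1)}$ arithmetic operations.*

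*Proof.* The modular decomposition is computable in linear time [18]. It reduces the problem to weighted problems on complete, edgeless and prime induced subgraphs of total order $O(n)$. So let $G$ be prime. We compute up to three sets.

First, run the $O(n^2\log n)$ algorithm for claw-free graphs of Nobili and Sassano [19], stopping it if it fails or exceeds its time bound.

Second, find a heaviest stable set of size at most three. A heaviest node-weighted triangle of the complement can be found in time $n^{\omega+o(1)}$ [9].

Third, for each nonadjacent pair $u,v$, find two common non-neighbours if they exist. One witness for each nonzero entry of a Boolean matrix product can be computed in time $n^{\omega+o(1)}$ [2]. Repeating this with the middle index restricted by the value of each of its binary digits yields two distinct witnesses whenever there are two. If these two nodes are nonadjacent, call the set consisting of $u$, $v$ and all their common non-neighbours a *candidate*. One matrix product gives the weights of all candidates, and we keep a heaviest one.

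Return the heaviest of the computed sets that is stable. If $G$ is claw-free, the first set is optimal. Otherwise, by Observation 2, the candidates are exactly the maximal stable sets with at least four nodes, so the second or third set is optimal. ∎

Although frames have small extended formulations, their facets are as complicated as the vertices of arbitrary polytopes. The first step of the next proof is the usual encoding of integers by repeated doubling, as in [16].

**Theorem 4.6.** *Let $P=\{\xi\in\mathbb R^d_+:M\xi=b\}$ be nonempty and bounded, with integer data. One can construct in polynomial time a prime frame $F$ with $\alpha(F)=3$ that contains a claw, nodes $v_1,\dots,v_d$ of $F$, and an integer $L$, with the following property. The map*
$$y\mapsto2^L(y_{v_1},\dots,y_{v_d})$$
*is a bijection from the facet defining inequalities $y^Tx\le1$ of $STAB(F)$ for which all maximal stable sets are tight onto the vertices of $P$.*

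*Proof.* Introduce a variable $e_0$ standing for the constant 1. Write each equation as an equality between two nonnegative integer combinations of $e_0,\xi_1,\dots,\xi_d$, with $e_0$ on both sides. Adding variables for doublings and partial sums gives a homogeneous system of polynomial size, with equations of the forms $p+q=r$ and $p=q$.

Choose $L\ge2$, bounded by a polynomial in the input size, such that no variable exceeds $2^L$ when $\xi\in P$ and $e_0=1$. Now force $e_0=2^{-L}$ by the equations
$$e_i+e_i=e_{i+1}\quad(0\le i<L-1),\qquad e_{L-1}+e_{L-1}=1.$$
All variables then lie in $[0,1]$ in every nonnegative solution.

For each variable $p$, add a variable $\bar p$ with $p+\bar p=1$. Replace $p+q=r$ by $p+q+\bar r=1$, and $p=q$ by $p+\bar q=1$. Finally, replace every occurrence of every variable $p$ by its own copy $p'$, tied to $p$ by the equations $p+p''=1$ and $p''+p'=1$, where $p''$ is new. The nonnegative solutions of the final system form an affine copy of $P$.

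Let $H$ be the graph on the variables in which two are adjacent when they occur in a common equation. It has no 4-cycle, even as a non-induced subgraph, and its maximal cliques are exactly the equations. Its complement $F$ is therefore a frame with $\alpha(F)=3$. A triangle of $H$ has only three outside neighbours and $H$ has more than six nodes, so $F$ contains a claw.

Each $\xi_i$ occurs in an original equation, because $P$ is bounded, and all those equations involve $e_0$. Hence $H$ is connected. Suppose that $X$ is a module with $1<|X|<|V_H|$. Some node $w$ is complete to $X$ in $H$. As there is no 4-cycle, $w$ is the only outside node with a neighbour in $X$.

If $X$ contains an edge, then an end of that edge is a copy $p'$ in a triangle with $w$. Its neighbour $p''$ would also lie in a triangle, which is false. Otherwise $X$ contains two nodes of degree one with a common neighbour, and the construction has no such pair. So $H$ and $F$ are prime.

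The nonnegative solutions form the face of $Q(F)$ on which all maximal stable sets are tight. By the facts recalled in Section 1, the vertices of this face are exactly the facet defining inequalities in the statement. Taking $v_i$ to be the node of $\xi_i$ completes the proof. ∎

When $P$ is a single point, Theorem 4.6 gives facets with any prescribed positive rational ratios among some of their coefficients. The variables $e_i$ alone give a ratio of $2^{L-1}$ on $O(L)$ nodes. Hence no family of inequalities with bounded integer coefficients describes all prime fork-free graphs.

We close with a question that we have not settled. The tiles of Lemma 3.5 are special, since all their triads are connected by closeness. Is there an absolute bound on the number of distinct coefficients that a facet of $STAB(G)$ can have on one such tile? For the gear composition, a bound of this kind is the main step of [14].
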